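\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\tO}{\widetilde O}
\newcommand{\as}{\alpha_\star}

\title{Online Non-monotone DR-Submodular Maximization\\ at the Exact Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online maximization of nonnegative, non-monotone DR-submodular functions over a down-closed convex set. Zhang et al.\ (2022) obtained $1/e$-regret $O(\sqrt T)$ from $T^{3/2}$ stochastic gradients per round, and later work raised the ratio to $2\sqrt3-3$. Offline, a threshold $\chi\ge2\sqrt3-3$ can be approached within any fixed $\varepsilon$ and cannot be exceeded with polynomially many queries. We prove that $\chi$ itself is attained online, with no $\varepsilon$ loss and at the square-root rate. Our first algorithm has $\chi$-regret $O(\sqrt T)$ with $\tO(T)$ stochastic gradients per round. Our second has $\chi$-regret $\tO(\sqrt T)$ with one stochastic gradient, or just one noisy function value, per round. If queries must be feasible, the same bounds hold at a threshold $\chi_0$, which we prove optimal for that model. With bandit feedback we obtain $\chi_0$-regret $\tO(T^{2/3})$ and $(1-\varepsilon)\chi_0$-regret $\tO(\sqrt{T/\varepsilon})$. All regret and query bounds are polynomial in the dimension and need no smoothness parameter. At the thresholds, the algorithms solve a linear program of exponential size. Efficient versions reach regret $\tO(\sqrt T)$ at ratio $2\sqrt3-3$ with one noisy value and at ratio $0.4013$ with bandit feedback, improving the rates $T^{3/4}$ and $T^{4/5}$ obtained with these ratios.
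\end{abstract}

\section{Introduction}
DR-submodular functions describe rewards with diminishing returns on a continuous domain. In applications such as revenue maximization, spending more can lower the reward, and a feasible allocation stays feasible when it is reduced. The objective is then non-monotone and the constraint is down-closed.

In the online problem, a learner chooses an allocation in each of $T$ rounds before it learns anything about that round's objective. Its total reward is compared with $\alpha$ times that of the best fixed allocation. A guarantee is judged by the ratio $\alpha$, the growth of the regret, and the feedback it needs.

The main theorem of \citet{zhang22} gives ratio $1/e$ and regret $O(\sqrt T)$ with $T^{3/2}$ stochastic gradients per round. The same paper gives regret $O(T^{4/5})$ with one gradient and $O(T^{8/9})$ with bandit feedback. The best online ratios in the literature are now $2\sqrt3-3$ when queries may lie anywhere in the unit cube \citep{ad26}, and $0.4013$ when they must be feasible \citep{al26a}. For the offline problem, \citet{chen26} identified the optimal threshold $\chi$ and gave a $(\chi-\varepsilon)$-approximation for every fixed $\varepsilon>0$.

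Approaching a threshold does not give square-root regret at it. The recent algorithms rest on \emph{comparisons}, which bound the approximation gap by a linear term built from weighted derivatives. A comparison with ratio $\chi-\varepsilon$ and total weight $\Lambda(\varepsilon)$ yields $\chi$-regret of order $\varepsilon T+\Lambda(\varepsilon)\sqrt T$, so the weight must be controlled as $\varepsilon\to0$. We prove that on $m$ binary variables there is a comparison with $\varepsilon=0$ and weight $8m^2$. A continuous coordinate costs only logarithmically many such variables. The comparison uses finite differences, so function values estimate it without smoothing bias.

Our contributions are the following. In the algorithm names, EC stands for exact comparison.
\begin{enumerate}
\item \textbf{Tree-EC} has $\chi$-regret $O(\sqrt T)$ with $\tO(T)$ stochastic gradients per round. With feasible queries only, it has the same regret at the threshold $\chi_0$ of that model (Theorem~\ref{thm:tree}). Neither ratio can be increased (Theorem~\ref{thm:lower}).
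\item \textbf{Barrier-EC} keeps these ratios with one stochastic gradient or one noisy value per round. Its regret is $\tO(\sqrt T)$, which is optimal in $T$ up to logarithms (Theorem~\ref{thm:one}). \textbf{Bandit-EC} has regret $\tO(T^{2/3})$ at $\chi_0$ and $\tO(\sqrt T)$ at every fixed smaller ratio (Theorem~\ref{thm:bandit}).
\item These results concern queries and regret. Finding the exact comparison takes exponential time. With known explicit comparisons in its place, the last two algorithms are efficient and have $\tO(\sqrt T)$ regret at the published ratios (Corollary~\ref{cor:eff}).
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Offline Setting:}
Measured continuous greedy has ratio $1/e$ \citep{fns11}. \citet{bf24} reached $0.401$, \citet{al26b} reached $4/9$, and \citet{ad26} reached $2\sqrt3-3$. The symmetry-gap method of \citet{vondrak13} gives the upper bounds $8/17$ \citep{fk26} and about $0.47044$ \citep{al26b}. The work closest to ours is \citet{chen26}. The constant $\chi$, the balanced tests that define it, their use for hardness, and their duality with comparisons are due to those authors, whose proof also repairs tests that are not exactly balanced. Our new ingredient is a repair whose cost is linear in the imbalance, with a polynomial constant and no other error.

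\smallskip
\noindent\textbf{Online Setting:}
\citet{ts21} and \citet{zhang22} obtained ratio $1/e$. \citet{pa24} formulated the general reduction from comparisons to online linear optimization, which \citet{al26a,al26b} and \citet{ad26} use. We also borrow several tools. Binary splitting of coordinates follows \citet{en16}. \citet{wan23} exploited multilinearity for monotone submodular bandits. Our learners combine chaining of experts \citep{cggg17}, log-barrier mirror descent \citep{wl18}, and optimistically biased estimates \citep{ar09}. Table~\ref{tab} lists the guarantees.

\begin{table}[t]
\centering
\caption{Dependence on $T$ under noisy feedback. Here $\chi\ge2\sqrt3-3$ and $\chi_0>0.4013$ are the optimal ratios of the two query models. Rows marked $\dagger$ use exponential computation.}
\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
Method & Ratio & Regret & Feedback per round & Queries in\\
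\midrule
\citet{zhang22} & $1/e$ & $O(\sqrt T)$ & $T^{3/2}$ gradients & $\C$\\
\citet{zhang22} & $1/e$ & $O(T^{4/5})$ & one gradient & $\C$\\
\citet{al26a} & $0.4013$ & $O(\sqrt T)$ / $O(T^{3/4})$ & one gradient / one value & $\C$\\
\citet{ad26} & $2\sqrt3-3$ & $O(\sqrt T)$ / $O(T^{3/4})$ & one gradient / one value & cube\\
Theorem~\ref{thm:tree}$^\dagger$ & $\chi$ / $\chi_0$ & $O(\sqrt T)$ & $\tO(T)$ gradients & cube / $\C$\\
Theorem~\ref{thm:one}$^\dagger$ & $\chi$ / $\chi_0$ & $\tO(\sqrt T)$ & one gradient or one value & cube / $\C$\\
Corollary~\ref{cor:eff} & $2\sqrt3-3$ & $\tO(\sqrt T)$ & one value & cube\\
\midrule
\citet{zhang22} & $1/e$ & $O(T^{8/9})$ & bandit & $\C$\\
\citet{al26a} & $0.4013$ & $O(T^{4/5})$ & bandit & $\C$\\
Theorem~\ref{thm:bandit}$^\dagger$ & $\chi_0$ & $\tO(T^{2/3})$ & bandit & $\C$\\
Theorem~\ref{thm:bandit}$^\dagger$ & $(1-\varepsilon)\chi_0$ & $\tO(\sqrt{T/\varepsilon})$ & bandit & $\C$\\
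Corollary~\ref{cor:eff} & $0.4013$ & $\tO(\sqrt T)$ & bandit & $\C$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}
\noindent\textbf{Notation:}
Vector inequalities, the product $\odot$ and the quotient $\oslash$ are coordinatewise. We write $[\zero,c]$ for the box below $c$, $\one_S$ for the indicator of $S$, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm. The notation $\tO$ hides powers of $\log(nT)$. Where only $T$ is displayed, the other parameters are held fixed.

\smallskip
\noindent\textbf{DR-Submodularity:}
A continuous function $f$ on a cube is DR-submodular, or DR for short, if $f(x+ae_i)-f(x)$ is nonincreasing in $x$ for every $i$ and $a\ge0$. For $C^2$ functions this means that all Hessian entries are nonpositive. A DR function is concave along nonnegative and nonpositive directions. Composition with an affine map whose matrix is nonnegative preserves the property.

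\smallskip
\noindent\textbf{Problem Settings and $\alpha$-regret:}
The set $\C\subseteq[0,1]^n$ is compact, convex and down-closed, meaning that $[\zero,x]\subseteq\C$ for all $x\in\C$. Its diameter is $D>0$. An adversary fixes DR functions $f_1,\dots,f_T:[0,1]^n\to\R_+$ in advance, where $T\ge2$. In round $t$ the learner plays $y_t\in\C$ and then queries $f_t$. With $x^*$ a maximizer of $\sum_tf_t$ over $\C$, put
\[
\Reg_\alpha(T)=\alpha\sum_{t=1}^Tf_t(x^*)-\E\sum_{t=1}^Tf_t(y_t).
\]
In the \emph{cube model}, queries may be anywhere in $[0,1]^n$. In the \emph{feasible model}, they must lie in $\C$. \emph{Bandit feedback} consists of one noisy value at $y_t$.

\smallskip
\noindent\textbf{The Two Thresholds:}
Let $k\ge1$, $q\in(0,1)^k$ and $c\in\{\one,q\}$. A \emph{$(q,c)$-test} is a nonnegative DR function $J(u,v)$ on $[0,1]^k\times[0,1]^k$ that agrees on $[\zero,c]\times[\zero,c]$ with a polynomial that is \emph{balanced}:
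\begin{equation}\label{eq:bal}
\mathcal A_bJ(z):=\frac{\partial_{u_b}J(z,z)}{q_b}-\frac{\partial_{v_b}J(z,z)}{1-q_b}=0
\qquad(b\in[k],\ z\in[\zero,c]).
\end{equation}
Let $\chi$ be the largest $\alpha$ such that
\begin{equation}\label{eq:thr}
\max_{z\in[\zero,q]}J(z,z)\ge\alpha J(\one,\zero)
\end{equation}
for all $k$, all $q$ and all $(q,\one)$-tests. Define $\chi_0$ in the same way with $(q,q)$-tests. Then $\chi_0\le\chi\le1$. Lemma~\ref{lem:same} checks that $\chi$ is the constant of \citet{chen26}. We treat both models together by setting
\[
(\as,c)=(\chi,\one)\ \text{ in the cube model},\qquad(\as,c)=(\chi_0,q)\ \text{ in the feasible model}.
\]

\section{Algorithms and Main Results}
\subsection{Online Maximization at the Threshold}\label{sec:tree}
\subsubsection{An Exact Comparison}
Let $w_i=\max_{x\in\C}x_i$. We may assume $w_i>0$, since other coordinates can be removed. Put
\[
L=\lceil\log_2(nT)\rceil,\qquad m=nL.
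\]
Index $m$ \emph{bits} by pairs $b=(i,\ell)\in[n]\times[L]$, and let $A\in\R^{n\times m}$ have columns $w_i2^{-\ell}e_i$. Then $F_t(z)=f_t(Az)$ is nonnegative and DR on $[0,1]^m$. Our learners keep a \emph{state} in
\[
\Q=\{q\in(0,1)^m:Aq\in\C\}.
\]
This set is nonempty because $w/n\in\C$. For a state $q$ and sets $S,Y\subseteq[m]$, define
\[
\mathsf D_bF(S)=F(c\odot\one_{S\cup\{b\}})-F(c\odot\one_{S\setminus\{b\}}),\qquad
s_b(Y)=\begin{cases}1/q_b,&b\in Y,\\-1/(1-q_b),&b\notin Y.\end{cases}
\]

\begin{definition}
An \emph{$\alpha$-scheme of weight $\Lambda$} at $q$ consists of a random point $h\in[\zero,q]$ and, for each bit $b$, a random pair $(S_b,\omega_b)$ with $S_b\subseteq[m]$ and $|\omega_b|\le\Lambda$. For every nonnegative DR function $F$ on $[0,1]^m$ and every $Y\subseteq[m]$, it must satisfy
\begin{equation}\label{eq:scheme}
\alpha F(\one_Y)\le\E F(h)+\sum_{b=1}^ms_b(Y)\,g_b(F),\qquad\text{where }g_b(F)=\E[\omega_b\mathsf D_bF(S_b)].
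\end{equation}
\end{definition}

\begin{lemma}[Proof in Appendix~\ref{app:cmp}]\label{lem:cmp}
In both models, every $q\in(0,1)^m$ has an $\as$-scheme of weight $8m^2$.
\end{lemma}

The scheme does not depend on the objective. It can be found by a linear program of size $2^{O(m)}$, without knowing the value of $\as$. For $q\in\Q$, the action $Ah\le Aq$ is feasible.

\begin{assumption}\label{as:noise}
Conditionally on the past and the query point, each response is unbiased. A value response, or each coordinate of a gradient response, has conditional second moment at most $B^2$. Under gradient feedback, each $f_t$ is $C^1$.
\end{assumption}

Gradients of norm at most $G$ with noise variance $\sigma^2$ satisfy this with $B^2=G^2+\sigma^2$.

A \emph{probe of bit $b=(i,\ell)$} estimates $g_b(F_t)$ from one query. Draw $(S,\omega)$ from the scheme and set $z^0=A(c\odot\one_{S\setminus\{b\}})$ and $z^1=A(c\odot\one_{S\cup\{b\}})$. These points differ only in coordinate $i$.
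\begin{itemize}
\item With values, choose $j\in\{0,1\}$ uniformly and return $2(2j-1)\omega$ times the response at $z^j$.
\item With gradients, query a uniform point of the segment from $z^0$ to $z^1$ and return $\omega(z^1_i-z^0_i)$ times coordinate $i$ of the response.
\end{itemize}
Either probe has mean $g_b(F_t)$ and second moment at most $4\Lambda^2B^2$. When $c=q$, its query lies below $Aq$ and is feasible.

\subsubsection{The Algorithm}
Let $\mathcal Y=\{Y\subseteq[m]:A\one_Y\in\C\}$. If $Y$ is drawn from a distribution with marginals $q$, the sum in \eqref{eq:scheme} has mean zero. The action is therefore worth at least $\as$ times the mean value of that distribution. We choose the distribution by an experts algorithm, and feed it a Lipschitz upper estimate of the approximation gap.

\begin{assumption}\label{as:lip}
Each $f_t$ is $G$-Lipschitz on $\C$, where $G>0$.
\end{assumption}

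\begin{algorithm}[ht]
\caption{\textbf{Tree-EC}}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Set $\Lambda=8m^2$, $\tau=GD/(m\sqrt T)$, $N=\lceil16\Lambda^2B^2/\tau^2\rceil$ and $N'=\lceil8\ln(mT)\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Get a distribution $\pi_t$ on $\mathcal Y$ from the learner of Lemma~\ref{lem:tree}. Put $q_t=\E_{Y\sim\pi_t}\one_Y$.
\STATE Take the scheme of Lemma~\ref{lem:cmp} at $q_t$, draw $h$, and play $y_t=Ah$.
\STATE For each $b$, let $\hat g_b$ be a median of $N'$ averages, each of $N$ fresh probes of $b$.
\STATE Give the learner the reward function
$\psi_t(x)=\min_{Y\in\mathcal Y}\big\{\sum_b\big(\hat g_bs_b(Y)+\tau|s_b(Y)|\big)+G\|x-A\one_Y\|\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:tree}]\label{thm:tree}
Under Assumptions~\ref{as:noise} and~\ref{as:lip}, in either model, Algorithm~\ref{alg:tree} satisfies
\[
\as\sum_{t=1}^Tf_t(x^*)-\E\sum_{t=1}^Tf_t(y_t)\le15\,GD\sqrt{nT}.
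\]
It makes $\tO\big((1+B^2/(GD)^2)\,n^7T\big)$ gradient or value queries per round.
\end{theorem}

\begin{remark}
Compared with Theorem~1 of \citet{zhang22}, the ratio rises from $1/e$ to the optimum. As a function of $T$, the regret is unchanged and the number of gradients drops from $T^{3/2}$ to $\tO(T)$. The price is the computation and the explicit factors of $n$. The regret has the same form as the bound of \citet{ad26} at ratio $2\sqrt3-3$.
\end{remark}

\subsection{One Query per Round}\label{sec:one}
The right side of \eqref{eq:scheme} is affine in $\one_Y$, so one probe per round can drive a linear learner. The factors $1/q_b$ and $1/(1-q_b)$ call for a logarithmic barrier. Put
\[
p(q)=(q,\one-q)\in\R^{2m},\qquad\Psi(p)=-\sum_j\ln p_j,\qquad
\mathcal B(p,p')=\sum_j\Big(\frac{p_j}{p'_j}-1-\ln\frac{p_j}{p'_j}\Big),
\]
so that $\mathcal B$ is the Bregman divergence of $\Psi$. Only second moments are bounded, so we clip the estimates and add a small compensating bonus.

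\begin{assumption}\label{as:bdd}
Each $f_t$ is at most $M$ on $\C$.
\end{assumption}

\begin{algorithm}[ht]
\caption{\textbf{Barrier-EC}}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an $\alpha$-scheme of weight $\Lambda$ at every state.
\STATE Set $\nu=2\Lambda B\sqrt m$, $\lambda=\nu^{-1}\sqrt{2\ln T/(7T)}$ and $q_1=\arg\min_{q\in\Q}\Psi(p(q))$.
\FOR{$t=1,\dots,T$}
\STATE Draw $h$ from the scheme at $q_t$ and play $y_t=Ah$.
\STATE Probe a uniformly random bit $b$, with result $\xi$, and set $\tilde g=m\xi e_b$.
\STATE Put $\tilde r=(\tilde g,-\tilde g)$ and $\hat r_j=\min\{\tilde r_j,1/(4\lambda)\}+\lambda\nu^2$ for $j\in[2m]$.
\STATE $q_{t+1}=\arg\max_{q\in\Q}\big\{\lambda\sum_j\hat r_j\,p_j(q)/p_j(q_t)-\mathcal B(p(q),p(q_t))\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:one}]\label{thm:one}
Under Assumptions~\ref{as:noise} and~\ref{as:bdd}, Algorithm~\ref{alg:one} uses one gradient or one value per round and has
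\[
\Reg_\alpha(T)\le15\,\Lambda Bm^{3/2}\sqrt{T\ln T}+3M.
\]
With the schemes of Lemma~\ref{lem:cmp}, this gives $\Reg_{\as}(T)\le\tO(Bn^{7/2}\sqrt T)+3M$ in either model.
\end{theorem}

\begin{remark}
With value feedback we may take $M=B$, and no Lipschitz constant is needed. On a fixed function, a uniformly chosen action has expected value at least $\as\max_\C f-\varepsilon$ after $n^7(B/\varepsilon)^2$ noisy evaluations, up to logarithmic factors. This query bound is polynomial jointly in $n$ and $1/\varepsilon$.
\end{remark}

\subsection{Bandit Feedback}\label{sec:bandit}
In the feasible model, the query of a probe can be played. For $\varepsilon\in(0,1]$, \textbf{Bandit-EC} is Algorithm~\ref{alg:one} with $c=q$, with $\nu=2\Lambda B\sqrt{m/\varepsilon}$, and with lines 4--5 replaced as follows. With probability $1-\varepsilon$, it plays $Ah$ and sets $\tilde g=\zero$. Otherwise it performs a value probe of a uniform bit $b$ by playing the query point, and sets $\tilde g=(m/\varepsilon)\xi e_b$.

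\begin{theorem}[Proof in Appendix~\ref{app:one}]\label{thm:bandit}
Under Assumptions~\ref{as:noise} and~\ref{as:bdd}, Bandit-EC has
\[
\max\big\{\Reg_{(1-\varepsilon)\alpha}(T),\ \Reg_\alpha(T)-\varepsilon MT\big\}\le15\,\Lambda Bm^{3/2}\sqrt{T\ln T/\varepsilon}+3M.
\]
With the schemes of Lemma~\ref{lem:cmp}, its $(1-\varepsilon)\chi_0$-regret is $\tO(Bn^{7/2}\sqrt{T/\varepsilon})$. For $\varepsilon=\min\{1,(m^7\ln T/T)^{1/3}\}$, its $\chi_0$-regret is $\tO(Bn^{7/3}T^{2/3})$.
\end{theorem}

Finding the scheme is the only expensive step of the last two algorithms. The comparisons of \citet{ad26} and \citet{al26a} can be converted into explicit schemes of constant weight.

\begin{corollary}[Proof in Appendix~\ref{app:one}]\label{cor:eff}
Under Assumption~\ref{as:noise}, regret $\tO(Bn^{3/2}\sqrt T)$ is achievable at ratio $2\sqrt3-3$ with one noisy value per round in the cube model, and at ratio $0.4013$ with bandit feedback. Each round takes polynomially many arithmetic and sampling operations and one convex optimization over $\Q$.
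\end{corollary}

\subsection{Optimality}\label{sec:lower}
\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
The following hold in both models, for randomized learners with unlimited computation.
\begin{enumerate}
\item[(i)] For each $\alpha>\as$ there is $\kappa>0$ with this property for infinitely many $n$. Every learner making at most $K$ exact value and gradient queries per round, with $T(K+1)\le e^{\kappa n}$, has $\Reg_\alpha(T)\ge\kappa T$ on some instance. The objectives are $C^\infty$, with values, gradient norms and smoothness bounded independently of $n$.
\item[(ii)] For each $\alpha\ge2/5$, every learner making one noisy value or gradient query per round has $\Reg_\alpha(T)\ge\sqrt T/25$ on some instance with $n=10$ and $B^2=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\chi$, part (i) is the online form of Theorem~2 of \citet{chen26}. We adapt their construction so that it also covers $\chi_0$. Together with Corollary~\ref{cor:eff} and its proof, part (i) gives $\chi\ge2\sqrt3-3$ and $\chi_0>0.4013$.
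\end{remark}

\section{Conclusion}
The optimal approximation ratio is attained exactly by online learners with square-root regret, whether or not queries must be feasible. Up to logarithms in $T$, one noisy value per round suffices. We have not determined $\chi$ or $\chi_0$ numerically, nor shown that they exceed the published ratios by a definite margin. We also leave open whether exact schemes can be sampled in polynomial time, and where between $\sqrt T$ and $T^{2/3}$ the bandit regret at exactly $\chi_0$ lies.

\appendix
\section{The Exact Comparison}\label{app:cmp}
\subsection{Tests and Interpolation}
In the coordinates $W_b=q_bu_b+(1-q_b)v_b$ and $d_b=u_b-v_b$, we have $\partial_{d_b}=(1-q_b)\partial_{u_b}-q_b\partial_{v_b}$. So a polynomial is balanced exactly when it has no monomial of total degree one in $d$.

\begin{lemma}\label{lem:same}
The constant $\chi$ is unchanged if $q$ and the coefficients of $J$ must be rational, $J$ must be strictly positive, and all Hessian entries must be strictly negative. Hence it is the constant in Eq.~(1.1) of \citet{chen26}.
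\end{lemma}
\begin{proof}
Adding $\eta(1+k^2-(\sum_bW_b)^2)$ with $\eta>0$ to a $(q,\one)$-test keeps it balanced and makes both signs strict. Write the result as a polynomial in $(W,d)$, and replace $q$ and the nonzero coefficients by nearby rationals. This preserves balance and the strict signs. Both sides of \eqref{eq:thr} change arbitrarily little.
\end{proof}

Now fix $q\in(0,1)^m$ and $c\in\{\one,q\}$, and let $\mathcal G=\prod_b\{0,c_b,1\}$. Let $\mathcal D$ be the polyhedral cone of functions $\varphi:\mathcal G\to\R_+$ whose slopes along grid edges, in each direction, are nonincreasing in the lower endpoint of the edge. Define $\bar\varphi(z)=\E\varphi(Z)$, where the coordinates of $z$ are rounded independently and without bias to their neighboring grid values.

\begin{lemma}\label{lem:interp}
If $\varphi\in\mathcal D$, then $\bar\varphi$ is nonnegative and DR. On $[\zero,c]$ it is a multilinear polynomial with
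\begin{equation}\label{eq:der}
\partial_b\bar\varphi(z)=\E[\mathsf D_b\varphi(S)]/c_b,
\end{equation}
where $S$ contains each $a$ independently with probability $z_a/c_a$. If $F$ is nonnegative and DR, then its restriction to $\mathcal G$ lies in $\mathcal D$, and $\bar F\le F$ with equality on $\mathcal G$.
\end{lemma}
\begin{proof}
The function $\bar\varphi$ is continuous and piecewise linear in each coordinate. Its slope in direction $b$ is the expected slope of an edge in that direction. The roundings can be coupled to be nondecreasing in $z$, so this slope is nonincreasing in $z$. On $[\zero,c]$, coordinate $a$ is rounded to $0$ or $c_a$, which gives \eqref{eq:der}. The edge slopes of a DR function are nonincreasing, by the definition and coordinatewise concavity. Finally, $\bar F\le F$ follows from Jensen's inequality, applied one coordinate at a time.
\end{proof}

\subsection{Restoring Balance at Linear Cost}
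\begin{lemma}\label{lem:repair}
Let $\varphi_Y\in\mathcal D$ for each $Y\subseteq[m]$. Put
\[
\Phi=\sum_Y\bar\varphi_Y,\qquad\delta_b(S)=\sum_Ys_b(Y)\mathsf D_b\varphi_Y(S),\qquad
\Delta_b=\max_S|\delta_b(S)|,\qquad\Delta=\sum_b\Delta_b.
\]
Then $\as\sum_Y\varphi_Y(\one_Y)\le\max_{z\in[\zero,q]}\Phi(z)+8m^2\Delta$.
\end{lemma}
\begin{proof}
The function
\[
J_0(u,v)=\sum_Y\bar\varphi_Y\big(u\odot\one_Y+v\odot(\one-\one_Y)\big)
\]
is nonnegative, DR, and polynomial on $[\zero,c]\times[\zero,c]$. It satisfies $J_0(z,z)=\Phi(z)$ and $J_0(\one,\zero)=\sum_Y\varphi_Y(\one_Y)$. Let $\tilde\delta_b$ be the multilinear extension of $\delta_b$ to $[0,1]^m$. It does not depend on its $b$th argument. By \eqref{eq:der},
\[
\mathcal A_bJ_0(z)=\tilde\delta_b(z\oslash c)/c_b\qquad(z\in[\zero,c]).
\]

\emph{Cancelling the imbalance.} Introduce the clipped variables
\[
U_b=\min\{u_b/c_b,1\},\qquad V_b=\min\{v_b/c_b,1\},\qquad X_b=q_bU_b+(1-q_b)V_b,
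\]
and define
\begin{align*}
H&=-\sum_bq_b(1-q_b)(U_b-V_b)\,\tilde\delta_b(X),\\
P&=2\Delta\Big[1+(m+1)^2-\Big(m+1-\sum_bX_b\Big)^2\Big].
\end{align*}
On $[\zero,c]\times[\zero,c]$ both are polynomials in $(u,v)$. We have $\mathcal A_bP=0$ because $P$ depends only on $X$. On the diagonal, every factor $U_a-V_a$ vanishes and $X=z\oslash c$. Therefore
\[
\mathcal A_bH(z)=-\frac{q_b(1-q_b)}{c_b}\Big(\frac1{q_b}+\frac1{1-q_b}\Big)\tilde\delta_b(z\oslash c)=-\mathcal A_bJ_0(z).
\]
So $J=J_0+H+P$ is balanced.

\emph{Nonnegativity and diminishing returns.} View $H$ and $P$ as polynomials in the $2m$ variables $(U,V)\in[0,1]^{2m}$. Give variable $j$ the weight $p_j=q_b$ if it is $U_b$, and $p_j=1-q_b$ if it is $V_b$. In both cases $q_b(1-q_b)\le\min\{p_j,1/4\}$. On the unit cube, $\tilde\delta_b$ and its first and second partial derivatives are bounded in absolute value by $\Delta_b$, $2\Delta_b$ and $4\Delta_b$. If variables $j$ and $j'$ belong to different bits $b$ and $b'$, it follows that
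\begin{gather*}
|H|\le\Delta/4,\qquad|\partial_jH|\le p_j(\Delta_b+\Delta/2)\le2p_j\Delta,\\
|\partial_j\partial_{j'}H|\le p_jp_{j'}(2\Delta_b+2\Delta_{b'}+\Delta)\le3p_jp_{j'}\Delta.
\end{gather*}
If they belong to the same bit, then $\partial_j\partial_{j'}H=0$, since $H$ is affine in each pair $(U_b,V_b)$. On the other hand, for all $j,j'$,
\[
2\Delta\le P\le2(m+1)^2\Delta\le8m^2\Delta,\qquad\partial_jP\ge4p_j\Delta,\qquad\partial_j\partial_{j'}P=-4p_jp_{j'}\Delta.
\]
Thus $H+P$ is nonnegative, nondecreasing and DR in $(U,V)$. Its slope in $u_b$ is the product of $\partial_{U_b}(H+P)$ and the slope of $u_b\mapsto U_b$. Both factors are nonnegative and nonincreasing in $(u,v)$, and the same holds for $v_b$. Hence $H+P$ is DR in $(u,v)$.

It follows that $J$ is a $(q,c)$-test with $J(\one,\zero)\ge J_0(\one,\zero)$. Since $H$ vanishes on the diagonal, $J(z,z)\le\Phi(z)+8m^2\Delta$. Now apply \eqref{eq:thr}.
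\end{proof}

\subsection{Proof of Lemma~\ref{lem:cmp}}
Put $\Lambda=8m^2$ and consider the following zero-sum game. The maximizer chooses a probability vector $(\rho(S))_{S\subseteq[m]}$ and reals $\gamma_b(S)$ with $\sum_S|\gamma_b(S)|\le\Lambda$ for each $b$. The minimizer chooses a family $(\varphi_Y)_Y$ in $\mathcal D$ with $\sum_Y\sum_{z\in\mathcal G}\varphi_Y(z)\le1$. In the notation of Lemma~\ref{lem:repair}, the payoff is
\[
\sum_S\rho(S)\Phi(q\odot\one_S)+\sum_{b,S}\gamma_b(S)\delta_b(S)-\as\sum_Y\varphi_Y(\one_Y).
\]
Both strategy sets are polytopes, and the payoff is affine in each strategy.

Since $\Phi$ is multilinear on $[\zero,q]$, its maximum there is attained at a vertex. The best response to a given family therefore earns
\[
\max_{z\in[\zero,q]}\Phi(z)+\Lambda\Delta-\as\sum_Y\varphi_Y(\one_Y),
\]
which is nonnegative by Lemma~\ref{lem:repair}. By the minimax theorem, a single pair $(\rho,\gamma)$ earns a nonnegative payoff against every family.

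Given $F$ and $Y$, let $\varphi_Y$ be a small positive multiple of $F|_{\mathcal G}$ and let the other members be zero. Using $\bar F\le F$, we obtain
\[
\as F(\one_Y)\le\sum_S\rho(S)F(q\odot\one_S)+\sum_bs_b(Y)\sum_S\gamma_b(S)\mathsf D_bF(S).
\]
Take $h=q\odot\one_S$ with $S\sim\rho$. Draw $S_b$ with probability proportional to $|\gamma_b(S)|$ and put $\omega_b=\operatorname{sgn}(\gamma_b(S_b))\sum_S|\gamma_b(S)|$, or $\omega_b=0$ if $\gamma_b=0$. This is the required scheme. \qed

\medskip
With a variable $\alpha$ in place of $\as$, the condition on $(\alpha,\rho,\gamma)$ says that $2^m$ vectors, linear in these variables, lie in the dual cone of $\mathcal D$. By Farkas' lemma, maximizing $\alpha$ is a linear program of size $2^{O(m)}$. Its optimum is at least $\as$, and a scheme for a larger ratio is also an $\as$-scheme. We break ties lexicographically, which makes the choice measurable in $q$.

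\section{Proofs in Section~\ref{sec:tree}}\label{app:tree}
We first record a standard chaining bound.

\begin{lemma}\label{lem:tree}
There is a deterministic learner that chooses distributions $\pi_t$ of full support on $\mathcal Y$ with the following property. For every sequence of $G$-Lipschitz functions $\psi_t$, each revealed after $\pi_t$ is chosen, and every $Y^*\in\mathcal Y$,
\[
\sum_t\big[\psi_t(A\one_{Y^*})-\E_{Y\sim\pi_t}\psi_t(A\one_Y)\big]\le10\,GD\sqrt{nT}.
\]
\end{lemma}
\begin{proof}
Identify $Y$ with $A\one_Y$. Choose nested sets $\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots$, where $\mathcal N_\ell$ is a maximal subset of $\mathcal Y$ with pairwise distances greater than $D2^{-\ell}$. Stop when $\mathcal N_\ell=\mathcal Y$. Then $|\mathcal N_0|=1$, and a volume comparison gives $|\mathcal N_\ell|\le2^{(\ell+2)n}$. Form a tree by attaching each point of $\mathcal N_{\ell+1}$ to a nearest point of $\mathcal N_\ell$. The leaves below a node of level $\ell$ are within distance $2D2^{-\ell}$ of it.

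Each internal node runs exponential weights on its children. The reward of a child is the expected reward of the leaf reached by descending from it at random. Let $\pi_t$ be the law of the leaf reached from the root. With at most $k$ experts whose rewards in each round lie in an interval of length $a$, exponential weights has regret at most $a\sqrt{(T/2)\ln k}$ \citep[Theorem~2.2]{cl06}. At level $\ell$ we may take $a=4GD2^{-\ell}$ and $k=2^{(\ell+3)n}$. The regrets telescope along the path to $Y^*$. Their sum is at most
\[
4GD\sqrt{(nT/2)\ln2}\ \sum_{\ell\ge0}2^{-\ell}\sqrt{\ell+3}\le10\,GD\sqrt{nT},
\]
because the series is at most $4$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The family $\mathcal Y$ contains the empty set and all singletons, so full support and convexity give $q_t\in\Q$. Let $v_t=\E_hF_t(h)$ be the expected reward given the past, and let $\bar\psi_t=\E_{Y\sim\pi_t}\psi_t(A\one_Y)$. The function $\psi_t$ is $G$-Lipschitz. Under $\pi_t$ we have $\E s_b(Y)=0$ and $\E|s_b(Y)|=2$, so $\bar\psi_t\le2m\tau$.

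Call round $t$ \emph{accurate} if $|\hat g_b-g_b(F_t)|\le\tau$ for all $b$. By Chebyshev's inequality, each average misses this accuracy with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, a median misses it with probability at most $e^{-N'/8}\le1/(mT)$. So a round is inaccurate with probability at most $1/T$.

Fix $x\in\C$. In an accurate round, \eqref{eq:scheme} gives, for all $Y\in\mathcal Y$,
\[
\sum_b\big(\hat g_bs_b(Y)+\tau|s_b(Y)|\big)\ge\as f_t(A\one_Y)-v_t\ge\as f_t(x)-v_t-G\|x-A\one_Y\|.
\]
Hence $\as f_t(x)-v_t\le\psi_t(x)\le\psi_t(x)-\bar\psi_t+2m\tau$. In any round, $v_t$ is an average of values of $f_t$ on $\C$, so
\[
\as f_t(x)-v_t\le GD\le\psi_t(x)-\bar\psi_t+2GD.
\]

Choose $Y^*$ with $\zero\le x^*-A\one_{Y^*}\le2^{-L}w$. Then $Y^*\in\mathcal Y$. Since $w_i\le D$, we also have $\|x^*-A\one_{Y^*}\|\le D/T$. Sum the bounds above at $x=A\one_{Y^*}$ and use Lemma~\ref{lem:tree}:
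\[
\Reg_{\as}(T)\le10\,GD\sqrt{nT}+2m\tau T+2GD+GD\le15\,GD\sqrt{nT}.
\]
Each round makes $mNN'$ queries, which is the stated number.
\end{proof}

\section{Proofs in Sections~\ref{sec:one} and~\ref{sec:bandit}}\label{app:one}
Nonnegativity lets us round the comparator without a Lipschitz constant.

\begin{lemma}\label{lem:round}
There is $Y^*\in\mathcal Y$ with $F_t(\one_{Y^*})\ge(1-1/T)^2f_t(x^*)$ for all $t$.
\end{lemma}
\begin{proof}
Let $\eta=1/T$, so that $2^{-L}\le\eta/n$. Round each $(1-\eta)x^*_i$ up to a multiple of $w_i2^{-L}$. The result is at most $(1-2^{-L})w_i$, so the rounded point is $A\one_{Y^*}$ for some $Y^*$. It equals $(1-\eta)x^*+\eta a$ with $\zero\le a\le w/n$, and hence lies in $\C$.

To reach it from $x^*$, move a fraction $\eta$ of the vector $(a-x^*)_+$, and then a fraction $\eta$ of the vector $-(x^*-a)_+$. In each move the full vector would end in the cube. By concavity along these directions and nonnegativity, each move keeps at least a fraction $1-\eta$ of the value.
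\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:bandit}]
Let $\E_t$ denote expectation given the past. Write $p^t=p(q_t)$, $v_t=\E_hF_t(h)$, $g=(g_b(F_t))_b$ and $r=(g,-g)$. In both algorithms, $\E_t\tilde r_j=r_j$ and $\E_t\tilde r_j^2\le\nu^2$. Also $\lambda^2\nu^2\le1/4$. Since $(a-1/(4\lambda))_+\le\lambda a^2$ for all real $a$,
\begin{equation}\label{eq:clip}
r_j\le\E_t\hat r_j\le r_j+\lambda\nu^2,\qquad\lambda\hat r_j\le\tfrac12,\qquad
\E_t\hat r_j^2\le2\nu^2+2\lambda^2\nu^4\le\tfrac52\nu^2.
\end{equation}

\emph{Reduction to linear regret.} Take $Y^*$ from Lemma~\ref{lem:round}. Put $q^*=(1-1/T)\one_{Y^*}+q_1/T\in\Q$ and $p^*=p(q^*)$. Let $Y$ equal $Y^*$ with probability $1-1/T$, and otherwise be a random set with marginals $q_1$. Then $\E s_b(Y)=q_b^*/q_{t,b}-(1-q^*_b)/(1-q_{t,b})$. Average \eqref{eq:scheme} over $Y$, and use $F_t\ge0$ and $\sum_jr_j=0$:
\begin{equation}\label{eq:lin}
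\alpha(1-1/T)^3f_t(x^*)-v_t\le\sum_jr_j\Big(\frac{p_j^*}{p_j^t}-1\Big)
\le\E_t\sum_j\hat r_j\Big(\frac{p_j^*}{p_j^t}-1\Big)+2m\lambda\nu^2.
\end{equation}
The second inequality uses both bounds on $\E_t\hat r_j$ and the positivity of $p_j^*/p_j^t$.

\emph{Mirror descent.} First-order optimality of $q_{t+1}$ gives
\[
\lambda\sum_j\hat r_j\frac{p_j^*-p_j^{t+1}}{p_j^t}\le\mathcal B(p^*,p^t)-\mathcal B(p^*,p^{t+1})-\mathcal B(p^{t+1},p^t).
\]
For $a\le1/2$ we have $\max_{\theta>0}\{a(\theta-1)-(\theta-1-\ln\theta)\}=-a-\ln(1-a)\le a^2$. Apply this with $a=\lambda\hat r_j$ and $\theta=p_j^{t+1}/p_j^t$ to get
\begin{equation}\label{eq:omd}
\sum_j\hat r_j\Big(\frac{p_j^*}{p_j^t}-1\Big)\le\frac{\mathcal B(p^*,p^t)-\mathcal B(p^*,p^{t+1})}\lambda+\lambda\sum_j\hat r_j^2.
\end{equation}
The choice of $q_1$ and the bound $p^*\ge p^1/T$ imply $\mathcal B(p^*,p^1)\le\Psi(p^*)-\Psi(p^1)\le2m\ln T$. Taking $F\equiv1$ in \eqref{eq:scheme} shows $\alpha\le1$. Summing over $t$, \eqref{eq:clip}--\eqref{eq:omd} yield
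\[
\alpha\sum_tf_t(x^*)-\E\sum_tv_t\le\frac{2m\ln T}\lambda+7m\lambda\nu^2T+3M=2\sqrt{14}\,m\nu\sqrt{T\ln T}+3M.
\]

\emph{The two algorithms.} In Algorithm~\ref{alg:one}, the conditional expected reward is $v_t$. Since $4\sqrt{14}<15$, Theorem~\ref{thm:one} follows. In Bandit-EC, the conditional expected reward is at least $(1-\varepsilon)v_t\ge v_t-\varepsilon M$, which gives the displayed bound of Theorem~\ref{thm:bandit}. The remaining claims follow by substituting $\Lambda=8m^2$ and $M=B$. If the chosen $\varepsilon$ equals $1$, the last claim follows from the trivial bound $MT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
We use two published comparisons. Each provides, for every $q\in[0,1]^m$, an explicit random point $h\in[\zero,q]$ and explicit signed measures $\mu_b$ such that
\begin{equation}\label{eq:known}
\alpha F(o)\le\E F(h)+\sum_b(o_b-q_b)\int\partial_bF\,d\mu_b
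\end{equation}
for all nonnegative $C^1$ DR functions $F$ on $[0,1]^m$ and all $o\in[0,1]^m$.
\begin{itemize}
\item In \citet[Theorem~4.2, Eq.~(26) and Section~5.1]{ad26}, $\alpha=2\sqrt3-3$.
\item In \citet[Section~3.3]{al26a}, $\alpha>0.40130636$ and each $\mu_b$ is supported in $[\zero,q]$.
\end{itemize}
In both, $\mu_b$ is given as an efficiently sampled combination of point evaluations with total absolute weight at most $9/4$.

Take $c=\one$ in the first case and $c=q$ in the second. We apply \eqref{eq:known} to the interpolant $\bar F$. For $c=\one$ this is a polynomial. For $c=q$, first apply it to $z\mapsto\E\bar F(\Theta\odot z)$ with $\Theta$ uniform on $[1-\eta,1]^m$. That function is nonnegative, $C^1$ and DR. As $\eta\to0$ it converges uniformly to $\bar F$, and on $[\zero,q]$ its partial derivatives converge uniformly to \eqref{eq:der}.

Now take $o=\one_Y$, so that $o_b-q_b=q_b(1-q_b)s_b(Y)$. Sample a point $z$ of $\mu_b$ in proportion to its absolute weight, and then sample $S_b$ as in \eqref{eq:der}. Let $\omega_b$ be the sampled sign, times the total absolute weight, times $q_b(1-q_b)/c_b\le1$. Since $\bar F(\one_Y)=F(\one_Y)$ and $\bar F(h)\le F(h)$, this is an $\alpha$-scheme of weight $9/4$. Apply Theorem~\ref{thm:one} in the first case, and Theorem~\ref{thm:bandit} with $\varepsilon=10^{-5}$ in the second.
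\end{proof}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We follow the hidden-partition method of \citet{vondrak13} and \citet{chen26}. Choose a $(q,c)$-test $J$ on $k$ pairs with $J(\one,\zero)=1$ and $\beta:=\max_{z\in[\zero,q]}J(z,z)<\alpha$. Fix $\varepsilon\in(0,1/5)$ with $\alpha(1-5\varepsilon)>\beta+2\varepsilon$. We use the coordinates $(W,d)$ of Appendix~\ref{app:cmp}. Let $\Omega_a=[0,1]^k$ in the cube model and $\Omega_a=[\zero,(1-a\varepsilon)q]$ in the feasible model. Constants may depend on $J$, $q$ and $\varepsilon$.

\emph{Flattening near the diagonal.} In the cube model let $\zeta\equiv1$. In the feasible model let $\zeta(W)\in[0,1]$ be smooth, equal to $1$ on $\Omega_1$, and zero at points of $[0,1]^k$ outside $\Omega_{1/2}$. Fix a smooth $\vartheta:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\eta>0$ put $\theta(d)=\vartheta(\eta\ln(1/\|d\|))$, with $\theta(\zero)=1$. Then $\theta$ vanishes for $\|d\|\ge e^{-1/\eta}$. Its first and second derivatives are $O(\eta/\|d\|)$ and $O(\eta/\|d\|^2)$. Define
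\[
J_1(u,v)=(1-\theta\zeta)J(u,v)+\theta\zeta J(W,W)\ge0.
\]

For small $\eta$, the support of $\theta\zeta$ has a neighborhood in the cube that lies in $[\zero,c]\times[\zero,c]$. There $R=J(u,v)-J(W,W)$ is a polynomial, and balance gives $R=O(\|d\|^2)$ and $\nabla R=O(\|d\|)$. In this neighborhood, the Hessian of $J_1$ is a convex combination of two entrywise nonpositive matrices, plus
\[
-\nabla(\theta\zeta)\nabla R^\top-\nabla R\,\nabla(\theta\zeta)^\top-R\,\nabla^2(\theta\zeta)=O(\eta).
\]
Off the support, $J_1=J$. So for a suitable constant $C$, the function $J_2=J_1+C\eta(k^2-(\sum_bW_b)^2)$ is DR near every point. It is then DR on the cube, because each second difference is a sum of arbitrarily small ones. Moreover $|J_2-J|=O(\eta)$, and $J_2$ depends only on $W$ when $W\in\Omega_1$ and $\|d\|\le e^{-2/\eta}$.

Next put $J_3(\xi)=\E J_2((1-\eta')\xi+\eta'\Xi)$, where $\Xi$ has a smooth density with compact support in $(0,1)^{2k}$. This function is nonnegative, $C^\infty$ and DR. Choosing $\eta$, then $\eta'$, then $\tau>0$ small enough, we get $|J_3-J|\le\varepsilon$ and
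\begin{equation}\label{eq:flat}
J_3(u,v)=J_3(W,W)\qquad\text{whenever }W\in\Omega_2\text{ and }\|d\|<\tau.
\end{equation}

\emph{The instance.} For large $N$, split the coordinates into $k$ public blocks, where block $i$ has size $\lfloor q_iN\rfloor+\lfloor(1-q_i)N\rfloor$. In each block, mark a uniformly random set of $\lfloor q_iN\rfloor$ coordinates. For $x\in[0,1]^n$, let $u_i(x)$ be the sum of the marked coordinates of block $i$ divided by $q_iN$. Let $v_i(x)$ be the sum of the others divided by $(1-q_i)N$. Then $W_i(x)$ is the block sum divided by $N$, whatever the marks are. Set
\[
\C=\{x\in[0,1]^n:W(x)\le(1-3\varepsilon)q\},\qquad f_t(x)=f(x)=J_3(u(x),v(x)).
\]
The function $f$ is nonnegative and DR, and has the stated regularity. The indicator of the marks, multiplied by $1-3\varepsilon$, is feasible. Concavity gives $J((1-3\varepsilon)\one,\zero)\ge1-3\varepsilon$, so $\max_\C f\ge1-5\varepsilon$ for large $N$. The reference function $f^0(x)=J_3(W(x),W(x))$ is at most $\beta+\varepsilon$ on $\C$.

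\emph{Indistinguishability.} For a fixed $x$, the means of $u_i(x)$ and $v_i(x)$ are $W_i(x)+O(1/N)$. By Hoeffding's inequality for sampling without replacement, $\Pr(\|d(x)\|\ge\tau)\le e^{-\kappa'n}$ for some $\kappa'>0$ and all large $N$. If $x$ is an allowed query and $\|d(x)\|<\tau$, then \eqref{eq:flat} shows that $f=f^0$ near $x$. Their values and gradients at $x$ then agree.

Run the learner on $f^0$. Its at most $T(K+1)$ actions and queries are independent of the marks. Except with probability $T(K+1)e^{-\kappa'n}$, the run on $f$ with the same random bits is identical and earns the same rewards. For $\kappa\le\kappa'/2$ and large $N$, the expected reward per round is therefore at most $\beta+2\varepsilon$. Some marking thus gives $\Reg_\alpha(T)\ge(\alpha(1-5\varepsilon)-\beta-2\varepsilon)T$. Decreasing $\kappa$ if necessary completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
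Let $\C=\{x\in[0,1]^{10}:\sum_ix_i\le1\}$ and $a=2/(5\sqrt T)$. Choose $I\in[10]$ uniformly and put $f_t(x)=ax_I$. Add independent standard Gaussian noise to each value and each gradient coordinate.

For each $I$, the relative entropy between the transcript for the zero objective and the transcript for this objective is at most $Ta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/5$. For the zero objective, $T^{-1}\sum_t(y_t)_I$ has expectation at most $1/10$. So the expected reward is at most $(3/10)aT$, while the optimum is $aT$. For some $I$, the regret is at least $aT/10=\sqrt T/25$.
\end{proof}

\end{document}
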